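# A short proof of oracle reconstruction for grouping pursuit and feature selection over a graph

Claude

*Autonomous unpublished manuscript*

**Summary**

Zhu, Shen and Pan (2013) gave exponential bounds for the probability that $L_0$-constrained least squares over a graph, or its truncated $L_1$ surrogate, differs from the oracle estimator. They also stated that both methods attain the oracle risk. This article derives all of these conclusions from one inequality. The main device is rounding to a randomly shifted grid, which turns a wrong solution of the surrogate problem into a nearby, wrongly grouped vector that obeys the $L_0$ constraints. One Gaussian moment calculation then gives both the error bound and the risk. The original constants are retained or improved, and a wider range of the truncation parameter is allowed. The printed definitions overlook wrong groupings that have the correct support. These are included here, and an example shows that the statement is false without them.

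Key words: Degree of separation, oracle estimator, randomized rounding, truncated $L_1$ constraint.

## 1 Introduction and background

When the predictors of a high-dimensional regression are linked by a network, many coefficients may vanish, and neighboring ones may share a magnitude. If this pattern were known, least squares could be applied to the collapsed model, giving the oracle estimator. The main result of Zhu, Shen and Pan [13, Theorems 2 and 3] is that two constrained estimators reproduce the oracle estimator with high probability, without knowing the pattern.

That result builds on work for feature selection alone [10, 11]; see also [9] for clustering over a graph. Later recovery theorems treat best subset selection [4], fusion with a bounded number of groups [12], and categorical predictors [1]. These concern other estimators, and no second proof of the result of [13] is known to the present author.

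Most of the difficulty lies in the surrogate, whose solutions are only approximately grouped. In [13], coefficients are chained together when their gaps are at most the truncation parameter $\tau$, and are then averaged, at a squared error of up to $p^3\tau^2$. This error is carried through a noncentral chi-square calculation with two free parameters, which are tuned against the sample size and the number of groupings. A second calculation treats the $L_0$ method. A third, based on truncation, treats the risk, and needs the error probability to be $o(K_0/n)$, where $K_0$ is the number of true groups.

This article makes three changes. First, random rounding replaces chaining and reduces the squared error to $4p_0\tau^2$, where $p_0$ is the number of informative predictors. Second, an error this small is removed by Hölder's inequality, so both methods are treated at once, with no noncentral distribution and no tuning. Third, the risk is read off from the same inequality as the error probability.

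The ingredients have precedents. The Gaussian Chernoff calculation and the count of supports by the number of missed predictors follow [11, 13]. Randomly shifted intervals are a standard tool for the truncated linear metric in approximation algorithms [2, 5, 6]. The supremum in Lemma 2 is an offset process in the sense of [7], and raising a union bound to a fractional power goes back to Gallager [3]. The basic inequality for least squares is classical; see, for instance, [8]. The contribution here is Lemma 1 and the way these ideas are combined. No result of the cited works is used in the proofs.

Section 2 describes the two methods, and Section 3 states the theorem and two lemmas. Section 4 gives the example, Section 5 a discussion, and Section 6 the proofs.

## 2 Constrained methods

Let $X$ be a fixed $n\times p$ matrix, let $\lambda=\lambda_{\max}(X^TX)$, and suppose that
$$
Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).
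$$
Let $\mathcal E$ be the edge set of an undirected graph on $\{1,\dots,p\}$. For $\beta\in\mathbb R^p$, put
$$
C_1(\beta)=\#\{j:\beta_j\ne0\},\qquad C_2(\beta)=\#\{(j,k)\in\mathcal E:|\beta_j|\ne|\beta_k|\}.
$$
Write $A_0$ for the support of $\beta^0$, and set $p_0=C_1(\beta^0)$ and $c_0=C_2(\beta^0)$.

Let $J_\tau(x)=\min(x/\tau,1)$ for $\tau>0$, and let $J_0(x)=\mathbb I(x\neq0)$. The estimator $\hat\beta$ is any global minimizer of $\|Y-X\beta\|^2$ subject to
$$
\sum_{j=1}^pJ_\tau(|\beta_j|)\le p_0,\qquad \sum_{(j,k)\in\mathcal E}J_\tau\big(\big||\beta_j|-|\beta_k|\big|\big)\le c_0. \tag{1}
$$
This is the $L_0$ method when $\tau=0$ and the surrogate method when $\tau>0$. We assume $p\ge2$ and $p_0\ge1$, since otherwise (1) describes exactly the true model and there is nothing to prove.

## 3 Theory

### 3.1 The oracle estimator

The *grouping* $\mathcal G$ of a vector records its support, the partition of the support into groups of equal absolute value, and the relative signs within each group. It determines $C_1$ and $C_2$. Let $K(\mathcal G)$ be the number of groups, let $V_{\mathcal G}\subseteq\mathbb R^p$ be the span of their signed indicator vectors, and let $P_{\mathcal G}$ be the orthogonal projection onto $XV_{\mathcal G}$. Write $\hat{\mathcal G}$ and $\mathcal G^0$ for the groupings of $\hat\beta$ and $\beta^0$, and put $V_0=V_{\mathcal G^0}$ and $K_0=K(\mathcal G^0)$.

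**Definition 1 (Oracle estimator)** *The oracle estimator $\hat\beta^{ol}$ is the minimizer of $\|Y-X\beta\|^2$ over $V_0$.*

As in [13], this presupposes that $X$ is injective on $V_0$.

### 3.2 Non-asymptotic error bounds

The competitors of the true grouping form the set
$$
\mathcal S=\{\mathcal G\ne\mathcal G^0:\ C_1(\mathcal G)\le p_0,\ C_2(\mathcal G)\le c_0\}.
$$
It contains the grouping of the zero vector. Let $\mathcal S_A$ consist of the competitors with support $A$, and let $w(A)=\max(|A_0\setminus A|,1)$. Define
$$
C_{\min}=\min_{A,\ \mathcal G\in\mathcal S_A}\frac{\|(I-P_{\mathcal G})X\beta^0\|^2}{n\,w(A)},\qquad
K^*=\max_{A,\ \mathcal G\in\mathcal S_A}\frac{K(\mathcal G)}{w(A)},\qquad
S^*=\max_A|\mathcal S_A|^{1/w(A)}. \tag{2}
$$
The degree-of-separation condition of [13] is that, for a constant $d_0>10$,
$$
C_{\min}\ge d_0\,\sigma^2\,\frac{2\log p+K^*+2\log S^*}{n}. \tag{3}
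$$

**Theorem 1 ($L_0$ and surrogate methods)** *Suppose that $\tau\ge0$ satisfies*
$$
\tau\le2\sigma\sqrt{\frac{\log p}{2np^3\lambda}}\qquad\text{or}\qquad \tau\le\frac{\sigma}{2\sqrt{np_0\lambda}}. \tag{4}
$$
*Then*
$$
\mathbb P(\hat{\mathcal G}\ne\mathcal G^0)\le\mathbb P(\hat\beta\ne\hat\beta^{ol})\le\rho\equiv\exp\Big(-\frac{nC_{\min}}{10\sigma^2}+2\log p+K^*+\log S^*\Big). \tag{5}
$$
*If $\rho\le1$, then, with an absolute implied constant,*
$$
\frac1n\mathbb E\|X\hat\beta-X\beta^0\|^2=\big(1+O(\sqrt\rho)\big)\frac1n\mathbb E\|X\hat\beta^{ol}-X\beta^0\|^2=\big(1+O(\sqrt\rho)\big)\frac{K_0\sigma^2}{n}. \tag{6}
$$
*Under (3), $\rho\le p^{2-d_0/5}\to0$ as $n,p\to\infty$.*

The case $\tau=0$ is Theorem 2 of [13]. The first range in (4) gives Theorem 3 there, with $\log S^*$ in place of $2\log S^*$ in the bound. The graph need not be assumed "consistent". Two points in the printed statements require correction.

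(a) In [13], the definition of $C_{\min}$ divides by $|A_0\setminus A|$, and the maxima in $K^*$ and $S^*$ run over $|A_0\setminus A|\ge1$. Competitors with $A=A_0$ are thereby left out. Definition (2) gives them weight one and changes nothing else. Section 4 shows that this is necessary for $C_{\min}$ and for $S^*$. Corollary 1 shows that it is immaterial for $K^*$ once $p\ge49$.

(b) The risk in (6) is the prediction risk, which is the one treated in the appendix of [13]. The printed statements omit $X$ and $\sigma^2$, and cannot hold literally, as rescaling $X$ shows.

**Corollary 1** *If $p\ge49$, then (5) holds with $K^*$ deleted. The error probability still tends to zero, and the risk ratio to one, if $K^*$ is deleted from (3).*

### 3.3 Two lemmas

The first lemma is deterministic.

**Lemma 1 (Rounding)** *If $\beta$ satisfies (1) and $\beta\notin V_0$, then there is a vector $\bar\beta$ with grouping in $\mathcal S$ such that $\|\beta-\bar\beta\|^2\le4p_0\tau^2$.*

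The second controls all competitors together. Let $H=\{X(\beta-\beta^0):\beta\in V_{\mathcal G},\ \mathcal G\in\mathcal S\}$, and for $a>0$ put
$$
M_a=\sup_{h\in H}\exp\big(a\,\varepsilon^Th-a^2\|h\|^2\big),\qquad Q_a=p^2S^*\,2^{K^*/2}e^{-a^2nC_{\min}/2}.
$$

**Lemma 2 (Exponential moment)** *If $\sigma=1$ and $Q_a\le1$, then $\mathbb EM_a\le Q_a$.*

## 4 An example

This section justifies correction (a). It is not used in the proofs.

**Example 1 (Correct support, wrong signs).** Take any connected graph on $p=2k+1$ nodes, labeled $0,\dots,2k$. Let $\beta^0=\mathbf 1$, $\sigma=2$ and $L\ge p$. With $b_l=\beta_{2l-1}+\beta_{2l}$, define a design with $n=3k$ by
$$
X\beta=\big(L\beta_0,\ \beta_1,\dots,\beta_{2k},\ L(b_2-b_1),\dots,L(b_k-b_1)\big)^T.
$$
Here $c_0=0$. For every $\tau$, the feasible vectors are therefore $\alpha s$, with $\alpha\in\mathbb R$, $s\in\{\pm1\}^p$ and $s_0=1$.

We first show that $nC_{\min}\ge k$. Let $s\ne\mathbf 1$. If $\alpha\le1/2$, or if the pair sums of $s$ are not all equal, then $\|X(\alpha s-\mathbf 1)\|^2\ge L^2/4\ge k$. Otherwise every pair contains a $-1$, and the squared distance is again at least $k$. The zero grouping contributes $\|X\mathbf 1\|^2/p\ge L^2/p\ge k$.

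Next, let $Y_j$ be the response with mean $\beta_j$, for $1\le j\le 2k$. Choose $s$ to be $-1$ exactly at the smaller response in each pair. Then
$$
\|Y-Xs\|^2-\|Y-X\hat\beta^{ol}\|^2=4\sum_{l=1}^k\min(Y_{2l-1},Y_{2l})+\|P_{\mathcal G^0}\varepsilon\|^2.
$$
The minima are independent and identically distributed with mean $1-2/\sqrt\pi<0$, and the last term is distributed as $4\chi^2_1$. Hence $\mathbb P(\hat\beta\ne\hat\beta^{ol})\to1$ as $k\to\infty$, uniformly in $L$.

The only competitor with $A\ne A_0$ is the zero grouping. If $A=A_0$ is left out of $S^*$, then $S^*=1$ and $K^*\le1$, so the claimed bound is at most $ep^2e^{-k/40}\to0$. If it is left out of $C_{\min}$, then $nC_{\min}\ge L^2/p$, and the claimed bound tends to zero as $L\to\infty$. Either omission makes the statement false. The example also shows that groupings differing only in signs must be counted separately, which the count for fused graphs in [13, Corollary 1] does not do.

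## 5 Discussion

The proof rests on the fact that $J_\tau(|x-y|)$ is the probability that a randomly shifted grid of mesh $\tau$ separates $x$ from $y$. The surrogate grouping constraint is thus an average of $L_0$ constraints, and some shift does at least as well as the average. No coefficient has to move by more than $2\tau$. This is why the second range in (4) is wider than the original one, by the factor $\{p^3/(8p_0\log p)\}^{1/2}$. As in [13], the conclusions concern global minimizers, and do not say whether a given algorithm finds one.

## 6 Appendix

**Proof of Lemma 1:** If $\tau=0$, take $\bar\beta=\beta$. Otherwise rescale so that $\tau=1$. For $u\in(0,1)$ and $x\ge0$, let $N_u(x)$ count the points $1+u,2+u,\dots$ that lie in $[0,x]$. Then
$$
0\le x-N_u(x)\le\min(x,2),\qquad\int_0^1N_u(x)\,du=(x-1)_+. \tag{7}
$$
Define $\beta^u_j=\operatorname{sign}(\beta_j)N_u(|\beta_j|)$. Since $\min(x,2)^2\le4J_1(x)$, and since $\beta_j^u\ne0$ forces $|\beta_j|>1$, the first constraint in (1) gives
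$$
\|\beta-\beta^u\|^2\le4p_0,\qquad C_1(\beta^u)\le p_0\qquad\text{for every }u.
$$
For $x\le y$, the difference $N_u(y)-N_u(x)$ is a nonnegative integer whose integral over $u$ is at most $y-x$. It is therefore nonzero on a set of measure at most $J_1(y-x)$. The second constraint in (1) now gives
$$
\int_0^1C_2(\beta^u)\,du\le c_0. \tag{8}
$$

Suppose that no $\beta^u$ has its grouping in $\mathcal S$. Then each $\beta^u$ either has grouping $\mathcal G^0$, so that $C_2(\beta^u)=c_0$, or has $C_2(\beta^u)>c_0$. By (8), the former holds for almost every $u$. In particular $|\beta_j|>1$ on $A_0$. This exhausts the first constraint, so $\beta_j=0$ off $A_0$. By (7),
$$
\beta=\int_0^1\big(\beta^u+\operatorname{sign}(\beta^u)\big)\,du.
$$
The integrand lies in $V_0$ for almost every $u$. Hence $\beta\in V_0$, a contradiction. ∎

**Proof of Lemma 2:** Fix $\mathcal G\in\mathcal S$ and let $r_{\mathcal G}=(I-P_{\mathcal G})X\beta^0$. The corresponding elements of $H$ are $h=v-r_{\mathcal G}$ with $v\in XV_{\mathcal G}$. Maximizing over $v$ gives
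$$
a\,\varepsilon^Th-a^2\|h\|^2\le\tfrac14\|P_{\mathcal G}\varepsilon\|^2-a\,\varepsilon^Tr_{\mathcal G}-a^2\|r_{\mathcal G}\|^2.
$$
Here $\|P_{\mathcal G}\varepsilon\|^2$ is chi-square with at most $K(\mathcal G)$ degrees of freedom, and is independent of $\varepsilon^Tr_{\mathcal G}\sim N(0,\|r_{\mathcal G}\|^2)$. Therefore
$$
\mathbb EM_a\le\sum_{\mathcal G\in\mathcal S}2^{K(\mathcal G)/2}e^{-a^2\|r_{\mathcal G}\|^2/2}. \tag{9}
$$
By (2), the terms with support $A$ add up to at most $(Q_a/p^2)^{w(A)}$. A support that misses $i$ elements of $A_0$ has at most $i$ elements outside $A_0$. The number of such supports is at most $\binom{p_0}{i}(p-p_0+1)^i\le(p^2/2)^i/i!$, because $p_0(p-p_0+1)\le p^2/2$ for $p\ge2$. Summing over $i\ge0$, and using convexity and $Q_a\le1$,
$$
\mathbb EM_a\le Q_a/p^2+e^{Q_a/2}-1\le\big(\tfrac14+\sqrt e-1\big)Q_a\le Q_a.\qquad∎
$$

**Proof of Theorem 1:** Rescale so that $\sigma=1$. We may assume the second condition in (4), that is, $4np_0\lambda\tau^2\le1$. Indeed, the first gives $4np_0\lambda\tau^2\le8p_0p^{-3}\log p$, which is below one unless $p=p_0=2$. In that case the set (1) does not depend on $\tau$, and we take $\tau=0$.

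Let $F=\{\hat\beta\ne\hat\beta^{ol}\}$. Since $\hat\beta^{ol}$ has a density on $V_0$, its grouping is almost surely $\mathcal G^0$. This proves the first inequality in (5).

*The basic inequality.* Every vector in $V_0$ satisfies (1), so $\hat\beta\notin V_0$ on $F$. On this event, round $\hat\beta$ to $\bar\beta$ by Lemma 1, and put $h=X(\bar\beta-\beta^0)\in H$. Then $\|X(\hat\beta-\bar\beta)\|\le n^{-1/2}$. As $\hat\beta$ fits at least as well as $\beta^0$,
$$
\|\varepsilon-h\|=\|Y-X\bar\beta\|\le\|\varepsilon\|+n^{-1/2}.
$$
Squaring, and using $2x\le3+x^2/3$ at $x=\|\varepsilon\|/\sqrt n$, gives
$$
\|h\|^2\le2\varepsilon^Th+R,\qquad R\equiv4+\frac{\|\varepsilon\|^2}{3n}.
$$
By convexity, $\mathbb Ee^R\le e^4\,\mathbb Ee^{\varepsilon_1^2/3}=\sqrt3\,e^4<e^5$. By the definition of $M_a$, for every $a>0$,
$$
(1-2a)\|h\|^2\le\frac2a\log M_a+R\qquad\text{on }F. \tag{10}
$$

*The error probability.* At $a=1/2$, (10) says that $M_{1/2}^4e^R\ge1$ on $F$. Hölder's inequality and Lemma 2 give
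$$
\mathbb P(F)\le\mathbb E\big(M_{1/2}^{4/5}e^{R/5}\big)\le e\,(\mathbb EM_{1/2})^{4/5}\le e\,Q_{1/2}^{4/5}. \tag{11}
$$
The last step uses $Q_{1/2}\le1$; otherwise the resulting bound on $\mathbb P(F)$ is trivial. If $K^*\ge1$, then (5) follows, because $p\ge2$ and $S^*\ge1$ give
$$
e\,Q_{1/2}^{4/5}/\rho=e^{1-K^*}(2^{K^*}/p)^{2/5}(S^*)^{-1/5}\le(2^{2/5}/e)^{K^*-1}\le1.
$$

The case $K^*<1$ is degenerate. It forces $p_0=1$, since otherwise $A_0$, taken as one group with suitable signs, is a competitor with $K=w=1$. All weights then equal one, so the zero grouping is the only competitor. Using (9) directly in (11) gives $\mathbb P(F)\le e^{1-nC_{\min}/10}\le\rho$.

*The risk.* Let $\rho\le1$, and take $a=1/\sqrt5<1/2$. Then $Q_a\le\rho$, so $\mathbb EM_a\le\rho$. By (10) and $\log x\le x$, there is an absolute constant $C$ such that, on $F$,
$$
\|X\hat\beta-X\beta^0\|^2\le2\|h\|^2+2\le C(M_a+R).
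$$
The Cauchy–Schwarz inequality gives
$$
\mathbb E\big(\|X\hat\beta-X\beta^0\|^2\,\mathbb I_F\big)\le C\big(\rho+\sqrt{\rho\,\mathbb ER^2}\big)=O(\sqrt\rho).
$$
The oracle loss $\|X\hat\beta^{ol}-X\beta^0\|^2$ is $\chi^2_{K_0}$. Its mean is $K_0$, and the event $F$ contributes at most $\sqrt{K_0(K_0+2)\rho}$ to that mean. The two losses agree off $F$, so their means differ by $O(K_0\sqrt\rho)$. This is (6). The last assertion follows by substituting (3) into (5). ∎

**Proof of Corollary 1:** Let $\mathcal G\in\mathcal S_A$ have $K\ge3$ groups. Each of the last $K-2$ groups can be left alone, or merged with either sign into one of the first two. Merging does not increase $C_2$, so $|\mathcal S_A|\ge5^{K-2}-1\ge4^{K-2}$. The bound $|\mathcal S_A|\ge4^{K-2}$ is trivial for $K\le2$. Hence $4^{K^*}\le16S^*$, and
$$
Q_a\le2p^2(S^*)^{5/4}e^{-a^2nC_{\min}/2}.
$$
With $\sigma=1$, (11) now gives $\mathbb P(F)\le p^2S^*e^{-nC_{\min}/10}$ whenever $p^2\ge16e^5$, which holds for $p\ge49$. Under (3) with $K^*$ deleted, both $\mathbb P(F)$ and $Q_{1/\sqrt5}$ tend to zero, and the risk argument needs nothing more. ∎
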